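# A Note on the Number of Price Parameters Compatible with Substitutability

Claude

*Autonomous unpublished manuscript*

## Abstract

Farooq and Shioura characterized M$^\natural$-convex functions with bounded domain by the persistence, under all linear prices, of either of two substitutability conditions, (SC$^1$) and (SC$^2$). We ask how far the family of prices can be enlarged, allowing any continuous, odd and homogeneous family of charges that are nonconstant for nonzero parameters. For every function on a bounded subset of $\mathbf{Z}^n$, we show that (SC$^1$) admits at most $n$ parameters, so that linear prices are optimal. In contrast, for indicator functions of subsets of $\{0,1\}^n$ with $n\ge3$, the largest number of parameters admitted by (SC$^2$) lies between $n^2/18$ and $n(n+1)/2$. We also show that the substitutable linear families on $\{0,1\}^n$ defined by combinatorial cubes are exactly those arising from Markov chains.

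**Keywords:** substitutability, M$^\natural$-convex function, nonlinear price, Borsuk–Ulam theorem, Markov chain choice model

## 1 Introduction

An agent regards goods as substitutes if the withdrawal of some goods never makes it give up others. When optimal choices are not unique, this requirement splits into two conditions, which go back to Sotomayor [19]. Let $V$ be a set of $n\ge1$ goods, and let $f:\mathbf{Z}^V\to\mathbf{R}\cup\{+\infty\}$ have a nonempty bounded effective domain $D$. We identify $f$ with its restriction to $D$. We write $X^*(f,z)$ for the set of minimizers of $f$ on $\{x\in D\mid x\le z\}$, and $\wedge$ for the componentwise minimum. The conditions require the following whenever $z_1\ge z_2$ and $X^*(f,z_2)\ne\emptyset$:

**(SC$^1$)** every $x_1\in X^*(f,z_1)$ satisfies $z_2\wedge x_1\le x_2$ for some $x_2\in X^*(f,z_2)$;

**(SC$^2$)** every $x_2\in X^*(f,z_2)$ satisfies $z_2\wedge x_1\le x_2$ for some $x_1\in X^*(f,z_1)$.

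Both hold for M$^\natural$-convex functions, a fact underlying the market models of Eguchi–Fujishige–Tamura [7] and Fujishige–Tamura [12]. Extending a result of Farooq–Tamura [9] on set functions, Farooq–Shioura [8] proved that $f$ is M$^\natural$-convex if and only if $f(x)+\langle p,x\rangle$ satisfies (SC$^1$) for every $p\in\mathbf{R}^V$, and that the same is true of (SC$^2$).

Thus substitutability can survive $n$ unrestricted price parameters. One may hope to accommodate more, for a suitably chosen $f$, by charging for combinations of goods or for individual units. To formulate the question, we call a family of functions $\varphi_p:D\to\mathbf{R}$ $(p\in\mathbf{R}^d)$ a *price system with $d$ parameters* if

**(P1)** $\varphi_p(x)$ is continuous in $p$ for each $x\in D$,

**(P2)** $\varphi_{\lambda p}=\lambda\varphi_p$ for all $\lambda\in\mathbf{R}$,

**(P3)** $\varphi_p$ is nonconstant on $D$ for all $p\ne0$.

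The system is *linear* if $\varphi_p$ depends linearly on $p$; its dependence on $x$ is always arbitrary. Let $\dim D$ be the dimension of the affine hull of $D$. The *ordinary prices* $\langle p,x\rangle$, with $p$ parallel to this hull, form a linear price system with $\dim D$ parameters.

Our first result is that $d$ parameters require $d$ goods, however many units of each good are available.

**Theorem 1.1.** *Let $f$ have a nonempty bounded effective domain $D\subseteq\mathbf{Z}^V$, and let $(\varphi_p)$ be a price system on $D$ with $d$ parameters. If $f+\varphi_p$ satisfies* (SC$^1$) *for all $p$, then*
$$d\le\dim D\le n.$$

By [8], ordinary prices attain $d=\dim D$ for every M$^\natural$-convex $f$. The theorem implies that every affine space of functions on $D$ satisfying (SC$^1$) has dimension at most $n$ modulo constants. No local dimension count can give this: on $\{0,1\}^V$, the strictly decreasing functions satisfy both conditions and form an open cone of dimension $2^n$.

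Although the two conditions are interchangeable in the theorem of Farooq–Shioura, they give different orders of magnitude here.

**Theorem 1.2.**
(i) *For every $n\ge3$ there are a set $D\subseteq\{0,1\}^V$, namely the bases of a uniform matroid, and a price system on $D$ with at least $n^2/18$ parameters such that every $\varphi_p$ satisfies* (SC$^2$).

(ii) *If $\emptyset\ne D\subseteq\{0,1\}^V$ and every member $\varphi_p$ of a price system on $D$ satisfies* (SC$^2$), *then the system has at most $n(n+1)/2$ parameters.*

Theorem 1.2 concerns the case $f=0$ on $D$, and the system in (i) is only piecewise linear in $p$. In Section 4 we show that ordinary prices are not the only extremal system for Theorem 1.1, and we classify a natural family of extremal linear systems.

Apart from [8, 9], the closest earlier work is that of Kojima–Sun–Yu [13]. They showed that the transfers preserving the gross substitutes property of *every* valuation are the sums of an additive function and a concave function of cardinality. In all of these works ordinary prices are present, and they supply an exchange structure. Likewise, Bando–Imamura–Kawase [4] obtain generalized matroids as choice sets by requiring path independence under all additive tie-breaking rules, and they point out that (SC$^1$) and (SC$^2$) alone do not give this structure. Theorem 1.1 concerns a single function and assumes no invariance under ordinary prices. We know of no earlier bound in this setting other than the trivial $d\le|D|-1$.

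## 2 Preliminaries on Linking and Topology

For $l\le z$ in $\mathbf{Z}^V$, the *box* $[l,z]$ consists of the integer vectors between $l$ and $z$. For $A,B\subseteq\mathbf{Z}^V$ we put $A-B=\{x-y\mid x\in A,\ y\in B\}$. For $S\subseteq V$ and $w\in V$, we abbreviate $S\cup\{w\}$ and $S\setminus\{w\}$ to $S+w$ and $S-w$.

When $D\subseteq\{0,1\}^V$, we identify its members with subsets of $V$. An upper bound $z\ge0$ then matters only through its support $Z$, and the inequality in (SC$^1$) and (SC$^2$) reads $Z_2\cap X_1\subseteq X_2$.

A nonempty finite set $Q\subseteq\mathbf{Z}^V$ has the *linking property* if

**(LINK)** whenever $l\le z$ and there are $x,y\in Q$ with $x\ge l$ and $y\le z$, we have $Q\cap[l,z]\ne\emptyset$.

This is a familiar property of generalized polymatroids (see [11]). It is much weaker than M$^\natural$-convexity; for example, every nonempty hereditary family of sets has it.

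Let $\mathbf{S}^k$ be the unit sphere in $\mathbf{R}^{k+1}$. We use two classical theorems, both proved in [16].

**Theorem 2.1** (Borsuk–Ulam). *Every continuous odd map $\mathbf{S}^k\to\mathbf{R}^j$ with $j\le k$ has a zero.*

**Theorem 2.2** (Gale). *For $m,k\ge1$, there are $2k+m-1$ vectors in $\mathbf{R}^m$ such that every nonzero linear functional is positive on at least $k$ of them.*

## 3 Proofs

We derive Theorem 1.1 from a coincidence theorem that needs neither homogeneity nor oddness.

**Theorem 3.1.** *Let $D\subseteq\mathbf{Z}^V$ be nonempty and bounded, and let $k\ge\dim D$. Suppose that the functions $f_\theta:D\to\mathbf{R}$ depend continuously on $\theta\in\mathbf{S}^k$ and all satisfy* (SC$^1$). *Then $f_\theta$ and $f_{-\theta}$ have a common minimizer for some $\theta$.*

The model for this statement is the theorem of Bajmóczy–Bárány [3] on opposite faces of a polytope. The usual set-valued form of Theorem 2.1 shows only that the convex hulls of the two sets of minimizers meet. That suffices for M$^\natural$-convex sets (see [17]), but not under (SC$^1$). For example, let
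$$f(x)=\max\{x(1)x(2),\,x(3)x(4)\}\qquad(x\in\{0,1\}^4).$$
Both $f$ and $-f$ are monotone and hence satisfy (SC$^1$). Their sets of minimizers are disjoint, yet both convex hulls contain the center of the cube.

We prove Theorem 3.1 in Section 3.1, Theorem 1.1 in Section 3.2, and Theorem 1.2 in Sections 3.3 and 3.4.

### 3.1 Proof of the coincidence theorem

We first show that differences of sets of minimizers satisfy (LINK) (Lemmas 3.2–3.5). We then attach to each such set a contractible complex that replaces its convex hull (Lemma 3.6).

**Lemma 3.2.** *If $f:D\to\mathbf{R}$ satisfies* (SC$^1$), *then $\arg\min f$ satisfies* (LINK).

*Proof.* Let $l\le z$, and let $x\ge l$ and $y\le z$ be minimizers. Apply (SC$^1$) to $x_1=x$, $z_2=z$ and any $z_1\ge x,z$. We obtain $x_2\in X^*(f,z)$ with $l\le z\wedge x\le x_2\le z$. Since $f(x_2)\le f(y)$, the vector $x_2$ is a minimizer. □

**Lemma 3.3.** (LINK) *is preserved by the map $Q\mapsto-Q$, by Cartesian products, by coordinate projections, and by nonempty intersections with boxes.*

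*Proof.* The first two assertions are immediate. For a projection, use very small lower bounds and very large upper bounds on the omitted coordinates.

For the last assertion, let $l\le z$ and $x,y\in Q\cap[l',z']$ with $x\ge l$ and $y\le z$. Then $l\le x\le z'$ and $l'\le y\le z$. Hence the componentwise maximum $l\vee l'$ satisfies $l\vee l'\le z\wedge z'$, and (LINK) applies to the box $[l\vee l',z\wedge z']$. □

**Lemma 3.4.** *If $Q$ satisfies* (LINK) *and $v,w$ are distinct coordinates, then $\{x(v)+x(w)\mid x\in Q\}$ is an interval of integers.*

*Proof.* By projection, we may assume $Q\subseteq\mathbf{Z}^2$. Suppose that an integer $c$ is not attained, while
$$x(1)+x(2)>c>y(1)+y(2)$$
for some $x,y\in Q$. Choose such a pair with $\|x-y\|_1$ minimum. The box $[x\wedge y,x\vee y]$ contains no third point of $Q$, since such a point could replace $x$ or $y$. By symmetry, assume $x(1)>y(1)$.

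If $x(2)\ge y(2)$, then (LINK) with $l=z=(x(1)-1,x(2))$ gives a third point. If $x(2)<y(2)$, then $x(1)-y(1)\ge3$, and (LINK) with $l=(x(1)-1,x(2))$ and $z=(x(1)-1,y(2))$ gives a third point. Both cases are contradictory. □

**Lemma 3.5.** *If $A,B\subseteq\mathbf{Z}^V$ satisfy* (LINK), *then so does $A-B$.*

*Proof.* The set $A-B$ arises from $A\times(-B)$ by repeatedly replacing two coordinates by their sum. It suffices to show that one such replacement preserves (LINK).

Let $Q$ satisfy (LINK), and write its points as $(x_1,x_2,x')$ with $x_1,x_2\in\mathbf{Z}$. Let $\alpha\le\beta$ and $l'\le z'$, and suppose that $x,y\in Q$ satisfy
$$x_1+x_2\ge\alpha,\quad x'\ge l',\qquad y_1+y_2\le\beta,\quad y'\le z'.$$
For a large integer $N$, (LINK) shows that $Q$ meets both boxes
$$[(x_1,x_2,l'),(N,N,z')],\qquad[(-N,-N,l'),(y_1,y_2,z')].$$
Thus on $Q\cap[(-N,-N,l'),(N,N,z')]$ the sum of the first two coordinates takes a value at least $\alpha$ and a value at most $\beta$. By Lemmas 3.3 and 3.4, it takes a value between $\alpha$ and $\beta$, as required. □

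For a finite set $Q\subseteq\mathbf{Z}^V$, let $K(Q)$ be the abstract simplicial complex whose faces are the subsets of $Q$ of $\ell_\infty$-diameter at most one. We use the same symbol for its geometric realization.

**Lemma 3.6.** *If $Q$ satisfies* (LINK), *then $K(Q)$ is contractible.*

*Proof.* We use induction on $|Q|$. If $Q$ has diameter at most one, then $K(Q)$ is a simplex. Otherwise there are $w\in V$ and an integer $c$ strictly between the minimum and the maximum of $x(w)$ on $Q$.

Let $Q^-$, $Q^0$ and $Q^+$ be the parts of $Q$ on which $x(w)\le c$, $x(w)=c$ and $x(w)\ge c$, respectively. The projection of $Q$ on the coordinate $w$ satisfies (LINK), so $Q^0\ne\emptyset$. All three parts are therefore proper subsets of $Q$ satisfying (LINK). Moreover,
$$K(Q)=K(Q^-)\cup K(Q^+),\qquad K(Q^-)\cap K(Q^+)=K(Q^0).$$
A union of two contractible complexes with contractible intersection is contractible. □

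We now prove Theorem 3.1. Put
$$Q_\theta=\arg\min f_\theta-\arg\min f_{-\theta},$$
and suppose that $0\notin Q_\theta$ for every $\theta$. By the preceding lemmas, each $K(Q_\theta)$ is a contractible subcomplex of $K=K((D-D)\setminus\{0\})$. Negation acts simplicially on $K$, and $Q_{-\theta}=-Q_\theta$. We construct a continuous odd map $g:\mathbf{S}^k\to K$ by the standard skeleton argument for correspondences with contractible values (cf. [15]).

Since $D$ is finite, each $\theta'$ has a neighborhood on which $Q_\zeta\subseteq Q_{\theta'}$. By the Lebesgue number lemma, for every $\varepsilon>0$ there is $\eta(\varepsilon)\in(0,\varepsilon)$ with the following property: for each $\theta$ there is $\theta'$ such that
$$\|\theta'-\theta\|<\varepsilon,\qquad Q_\zeta\subseteq Q_{\theta'}\quad\text{whenever }\|\zeta-\theta\|<\eta(\varepsilon).\tag{3.1}$$
Put $\varepsilon_k=1$ and $\varepsilon_{j-1}=\eta(\varepsilon_j)/2$ for $j=k,\dots,1$. Take an antipodally symmetric triangulation of $\mathbf{S}^k$ whose simplices have diameter less than $\varepsilon_0$.

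We define $g$ by induction on dimension, so that each $j$-simplex $\sigma$ satisfies
$$g(\sigma)\subseteq K(Q_{\theta_\sigma})\quad\text{for some }\theta_\sigma\text{ at distance less than }\varepsilon_j\text{ from }\sigma.\tag{3.2}$$
We treat one simplex of each antipodal pair and extend to the other by oddness. At a vertex $\theta$, let $g(\theta)$ be any point of $Q_\theta$.

Let $\sigma$ have dimension $j\ge1$, and fix $\theta\in\sigma$. For each facet $\tau$ of $\sigma$,
$$\|\theta_\tau-\theta\|<\varepsilon_{j-1}+\varepsilon_0\le\eta(\varepsilon_j).$$
By (3.1), $g$ maps the boundary of $\sigma$ into $K(Q_{\theta'})$ for some $\theta'$ with $\|\theta'-\theta\|<\varepsilon_j$. This complex is contractible, so $g$ extends over $\sigma$ in accordance with (3.2).

Finally, let $\iota:K\to\operatorname{span}(D-D)$ be the map that sends each vertex to itself and is affine on each simplex. Every face of $K$ is a set of nonzero vertices of an integral unit cube. If this cube contains the origin, then the origin is one of its extreme points. Hence $\iota$ never vanishes.

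The odd map $\iota\circ g$ thus has no zero, although its target has dimension $\dim D\le k$. This contradicts Theorem 2.1 and proves Theorem 3.1.

### 3.2 Proof of “(SC$^1$) $\Longrightarrow d\le\dim D$”

Suppose that $d>\dim D$. Write $\operatorname{osc}h=\max_Dh-\min_Dh$. By (P1) and (P3), $\operatorname{osc}\varphi_\theta$ has a positive minimum on $\mathbf{S}^{d-1}$. Choose $\lambda>0$ such that
$$\lambda\operatorname{osc}\varphi_\theta>2\operatorname{osc}f\qquad(\theta\in\mathbf{S}^{d-1}).$$
Apply Theorem 3.1 to $f_\theta=f+\varphi_{\lambda\theta}$. By (P2), there are $\theta$ and $x$ such that $x$ minimizes both $f+\lambda\varphi_\theta$ and $f-\lambda\varphi_\theta$. Then
$$\lambda\,|\varphi_\theta(y)-\varphi_\theta(x)|\le f(y)-f(x)\le\operatorname{osc}f\qquad(y\in D),$$
contrary to the choice of $\lambda$. This proves Theorem 1.1.

### 3.3 Proof of the quadratic lower bound for (SC$^2$)

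We turn to Theorem 1.2 (i). Put
$$t=\lceil n/9\rceil,\qquad m=n-4t+3,\qquad d=tm-\binom t2.$$
If $t=1$ then $m=n-1\ge2$, and otherwise $m\ge5t-5\ge5$. Write $t=n/9+\xi$ with $0\le\xi<1$. Since $7t\ge7\xi+7/3\ge9\xi^2$, we have
$$d=\frac{n^2}{18}+\frac{7t-9\xi^2}{2}\ge\frac{n^2}{18}.$$

The domain is $D=\{V\setminus T\mid T\subseteq V,\ |T|=t\}$. In this subsection, $T$ always denotes a $t$-subset of $V$, and $R$ a $(t-1)$-subset. We start with a linear family of functions of $T$, and truncate its values so as to create the ties that (SC$^2$) needs.

Since $n=2(2t-1)+m-1$, Theorem 2.2 gives vectors $G_w\in\mathbf{R}^m$ $(w\in V)$ such that every nonzero linear functional is positive on at least $2t-1$ of them. By compactness of the sphere, this property survives small perturbations. We may therefore assume that the projections $g_w$ of these vectors on the first two coordinates are pairwise linearly independent.

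Regard $G_w$ as a linear form in variables $Y_1,\dots,Y_m$, and $g_w$ as the form obtained by setting $Y_3=\dots=Y_m=0$. For $S\subseteq V$, put
$$G_S=\prod_{w\in S}G_w,\qquad g_S=\prod_{w\in S}g_w.$$
Let $H$ be the $t$-dimensional space of forms of degree $t-1$ in $Y_1,Y_2$. For $|S|\le t-1$, let $H_S$ be the subspace of multiples of $g_S$. It has dimension $t-|S|$, and
$$H_S=\operatorname{span}\{g_R\mid R\supseteq S\}.\tag{3.3}$$
Indeed, for any $T\supseteq S$ the forms $g_{T-w}$ $(w\in T\setminus S)$ are linearly independent, as one sees by evaluating at a nonzero root of each $g_w$.

Let $\theta$ be a linear functional on the forms of degree $t$ in $Y_1,\dots,Y_m$. For each $R$, consider the functional $G\mapsto\theta(G_RG)$ on linear forms. If it is nonzero, then $\theta(G_{R+w})$ is positive for at least $t$ elements $w\notin R$, and negative for at least $t$ such elements.

Let $\rho(R)$ be the smaller of the $t$-th largest value of $\theta(G_{R+w})$ and the $t$-th largest value of $-\theta(G_{R+w})$, where $w$ ranges over $V\setminus R$. Then $\rho(R)\ge0$, and
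$$\rho(R)=0\iff\theta(G_RY_j)=0\quad(j=1,\dots,m).\tag{3.4}$$
For $h\in H$, define
$$\nu(h)=\min\bigl\{\alpha\ge0\bigm|h\in\operatorname{span}\{g_R\mid\rho(R)\le\alpha\}\bigr\}.$$
This is an instance of the subdominant ultrametric construction for matroids (see Ardila [2]). Clearly $\nu(g_R)\le\rho(R)$, and
$$\nu(ch+c'h')\le\max\{\nu(h),\nu(h')\}\qquad(c,c'\in\mathbf{R}).\tag{3.5}$$
Finally, put
$$\mu(T)=\min_{w\in T}\nu(g_{T-w}),\qquad u_\theta(T)=\operatorname{median}\{-\mu(T),\ \theta(G_T),\ \mu(T)\},$$
and $\varphi_\theta(V\setminus T)=-u_\theta(T)$.

For $h\ne0$, the number $\nu(h)$ is the minimum of $\max_i\rho(R_i)$ over the finitely many collections $\{g_{R_i}\}$ whose span contains $h$. Hence $\rho$, $\nu$ and $\mu$ are continuous and piecewise linear in $\theta$. They are multiplied by $|\lambda|$ when $\theta$ is multiplied by $\lambda$. This gives (P1) and (P2).

For $|S|\le t$, let $W(S)=\max\{u_\theta(T)\mid T\supseteq S\}$. Thus $-W(S)$ is the minimum of $\varphi_\theta$ under the upper bound $V\setminus S$.

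**Lemma 3.7.** *If $|S|\le t-1$, then $W(S)=\max\{\nu(h)\mid h\in H_S\}$.*

*Proof.* By (3.3) and (3.5), it suffices to prove $W(R)=\nu(g_R)$ for each $R$. For $T\supseteq R$ we have $u_\theta(T)\le\mu(T)\le\nu(g_R)$.

For the reverse inequality, call $w\notin R$ *bad* if $\nu(g_{R-s+w})<\nu(g_R)$ for some $s\in R$. The same $s$ cannot serve for two elements $w,w'$. Indeed, $g_s$ is a linear combination of $g_w$ and $g_{w'}$, so $g_R$ is a linear combination of $g_{R-s+w}$ and $g_{R-s+w'}$, and (3.5) applies. Hence at most $t-1$ elements are bad.

At least $t$ elements $w\notin R$ satisfy $\theta(G_{R+w})\ge\rho(R)\ge\nu(g_R)$. For one that is not bad, we obtain $u_\theta(R+w)=\mu(R+w)=\nu(g_R)$. □

The next property of $W$ has the form of Kreps' axiom for preferences over menus [14].

**Lemma 3.8.** *Let $S'\subseteq S$, $|S|\le t-1$ and $r\notin S$. If $W(S+r)=W(S)$, then $W(S'+r)=W(S')$.*

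*Proof.* The function $W$ is nonincreasing. If $W(S)=W(S')$, then $W(S'+r)\ge W(S+r)=W(S')$, and we are done.

Suppose that $W(S)<W(S')$. Then $S'\ne S$, so $|S'+r|\le t-1$. Choose $R\supseteq S$ with $r\notin R$. The form $g_R$ belongs to $H_{S'}$ but not to its hyperplane $H_{S'+r}$. By Lemma 3.7 and (3.5),
$$W(S')\le\max\{W(S'+r),\ \nu(g_R)\}.$$
Since $\nu(g_R)\le W(S)<W(S')$, the assertion follows. □

**Lemma 3.9.** *Every $\varphi_\theta$ satisfies* (SC$^2$).

*Proof.* Let $Z_1=V\setminus S'$ and $Z_2=V\setminus S$ with $S'\subseteq S$, and let $V\setminus T$ be optimal under $Z_2$. Then $W$ is constant on the sets between $S$ and $T$. Add the elements of $T\setminus S$ to both $S$ and $S'$, one at a time. Lemma 3.8 gives
$$W(S'\cup(T\setminus S))=W(S').$$
Thus some $V\setminus T'$ that is optimal under $Z_1$ has $T'\supseteq T\setminus S$. This means that $Z_2\cap(V\setminus T')\subseteq V\setminus T$. □

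**Lemma 3.10.** *There is a $d$-dimensional space $\Theta$ of functionals such that $\varphi_\theta$ is nonconstant for every nonzero $\theta\in\Theta$.*

*Proof.* Let $g_{R_1},\dots,g_{R_t}$ be a basis of $H$. Then $G_{R_1},\dots,G_{R_t}$ are linearly independent as well. Their span has a basis with distinct leading monomials $M_1,\dots,M_t$ in the lexicographic order.

Each set $\{M_iY_1,\dots,M_iY_m\}$ has $m$ elements. Two of these sets share at most one element, the least common multiple of the two monomials. So the span of the forms $G_{R_i}Y_j$ contains forms with at least $tm-\binom t2=d$ distinct leading monomials. Consequently, the subspace
$$\{\theta\mid\theta(G_{R_i}Y_j)=0\text{ for all }i,j\}$$
has codimension at least $d$.

There are finitely many such subspaces, and a generic $d$-dimensional space $\Theta$ meets each of them only in $0$. Let $\theta\in\Theta$ be nonzero. By (3.4), the forms $g_R$ with $\rho(R)=0$ do not span $H$. Hence $\nu$ is not identically zero, and $\max u_\theta=W(\emptyset)>0$ by Lemma 3.7. The same argument for $-\theta$ gives $\min u_\theta<0$. □

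The family $(\varphi_\theta\mid\theta\in\Theta)$ is the price system required in Theorem 1.2 (i).

### 3.4 Proof of the quadratic upper bound for (SC$^2$)

To prove Theorem 1.2 (ii), we first construct sets $V=V_0\supset V_1\supset\cdots$ that depend only on $D$.

As long as $V_i$ contains at least two members of $D$, choose a minimal subset $Z_i\subseteq V_i$ with this property, and put $D_i=\{X\in D\mid X\subseteq Z_i\}$. Choose $X_i\in D_i$ with $X_i\ne Z_i$ and an element $r_i\in Z_i\setminus X_i$, and put $V_{i+1}=V_i-r_i$. Since $X_i\subseteq V_{i+1}$, the process ends at a set $V_k$ containing exactly one member of $D$.

By minimality of $Z_i$, the sets $Z_i\setminus X$ $(X\in D_i)$ are pairwise disjoint. Hence $|D_i|-1\le|Z_i|\le n-i$. The odd map
$$p\longmapsto\bigl(\varphi_p(X)-\varphi_p(X_i)\bigm|0\le i<k,\ X\in D_i\setminus\{X_i\}\bigr)$$
therefore has at most $n(n+1)/2$ coordinates. If $d>n(n+1)/2$, Theorem 2.1 gives $p\ne0$ such that $\varphi_p$ is constant on each $D_i$.

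For this $p$, the set $X_i$ is optimal under $Z_i$. By (SC$^2$), some set that is optimal under $V_i$ omits $r_i$. Thus the minimum of $\varphi_p$ is the same under $V_i$ and under $V_{i+1}$, and the unique member of $D$ in $V_k$ minimizes $\varphi_p$ on $D$. The same member minimizes $\varphi_{-p}=-\varphi_p$. So $\varphi_p$ is constant, contrary to (P3).

## 4 Concluding Remarks

We close by showing that the bound of Theorem 1.1 is also attained outside the class of M$^\natural$-convex functions. Consider linear families on $\{0,1\}^V$ of the form
$$\varphi_p(X)=-\langle p,a(X)\rangle\qquad(p\in\mathbf{R}^V),$$
where $a:2^V\to\mathbf{R}^V$. Two maps $a$ are *equivalent* if they differ by an invertible affine transformation. Equivalent maps give the same functions up to additive constants.

We call $a$ *cubical* if the points $a(X)$ are the distinct vertices of an $n$-dimensional polytope whose facets have the vertex sets $\{a(X)\mid w\in X\}$ and $\{a(X)\mid w\notin X\}$, for $w\in V$. A cubical map defines a price system with $n$ parameters. Ordinary prices correspond to the unit cube.

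Let $\pi$ be a positive probability vector on $V$, and let $P$ be a nonnegative $V\times V$ matrix with all row sums less than one. Consider the chain with initial distribution $\pi$ and transition matrix $P$, which stops with the remaining probability. Its *Markov map* has as $a(X)(w)$ the probability that the chain visits $X$ and first does so at $w$. These are the choice probabilities of Blanchet–Gallego–Goyal [5].

**Theorem 4.1.** *For $a:2^V\to\mathbf{R}^V$, the following are equivalent:*

(a) *$a$ is cubical and every $\varphi_p$ satisfies* (SC$^1$);

(b) *$a$ is cubical and every $\varphi_p$ satisfies* (SC$^2$);

(c) *$a$ is equivalent to a Markov map.*

The implications from (c) use the known linear programming and optimal stopping descriptions of this model [5, 10]; see Udwani [20] for related properties of its optimal assortments. Our contribution is the converse, which is akin to the characterization of potential matrices by the domination principle (see [6]).

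*Proof.* Let $a$ be a Markov map, and put $M=I-P^{\top}$. Let $s_X(w)$ be the expected number of visits to $w$ before the first visit to $X$. Then
$$a(X)=\pi-Ms_X.\tag{4.1}$$
The vector $a(X)$ is positive exactly on $X$, and $s_X$ is positive exactly on $V\setminus X$.

The polyhedron defined by $s\ge0$ and $y:=\pi-Ms\ge0$ has nonempty interior. It is bounded because $M$ has positive column sums. On it, $s(w)+y(w)\ge\pi(w)>0$, so at a vertex exactly one of $s(w)$ and $y(w)$ vanishes for each $w$. All principal submatrices of $M$ are nonsingular. Hence the system
$$y=\pi-Ms,\qquad s=0\text{ on }X,\qquad y=0\text{ on }V\setminus X\tag{4.2}$$
has the unique solution $(y,s)=(a(X),s_X)$. It follows that $a$ is cubical.

Fix $p$. For $Z\subseteq V$, the contraction principle gives a unique solution $v=v_Z$ of
$$v(w)=\begin{cases}\max\{p(w),(Pv)(w)\}&(w\in Z),\\ (Pv)(w)&(w\notin Z).\end{cases}$$
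The right-hand side is monotone in $v$ and in $Z$, so $v_Z$ is nondecreasing in $Z$. For $X\subseteq Z$, (4.1) yields
$$\langle v,\pi\rangle-\langle p,a(X)\rangle=\langle v-p,a(X)\rangle+\langle v-Pv,s_X\rangle\ge0.$$
Equality holds exactly when $L_Z\subseteq X\subseteq U_Z$, where
$$L_Z=\{w\in Z\mid p(w)>(Pv_Z)(w)\},\qquad U_Z=\{w\in Z\mid p(w)\ge(Pv_Z)(w)\}.$$
These $X$ are therefore the optimal sets under $Z$. For $Z_2\subseteq Z_1$ we have $Z_2\cap U_{Z_1}\subseteq U_{Z_2}$ and $Z_2\cap L_{Z_1}\subseteq L_{Z_2}$, which give (SC$^1$) and (SC$^2$), respectively.

Conversely, assume (a) or (b). Let $y_w$ and $s_w$ be affine functions, nonnegative on the polytope, that define the facets “$w\notin X$” and “$w\in X$”, respectively. Write $y(X)$ and $s(X)$ for their vectors of values at $a(X)$. The facets through $a(\emptyset)$, and those through $a(V)$, show that each of $y$ and $s$ is an affine coordinate system. Hence
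$$y=\pi-Ms$$
for a nonsingular matrix $M$, where $\pi=y(V)>0$. Evaluation at $V-j$ gives $M_{jj}>0$. After rescaling $s$, we may assume $M_{jj}=1$, so that $s_j(V-j)=\pi(j)$.

For a positive vector $q$, the function $X\mapsto\langle q,s(X)\rangle$ is some $\varphi_p$ up to a constant, and $V$ is its unique minimizer. Either (SC$^1$) or (SC$^2$) then implies that $V-j$ is optimal among its subsets. Letting $q$ tend to the $j$-th unit vector, we get $s_j(V-j-i)\ge\pi(j)$ for $i\ne j$. Since
$$0=y_j(V-j-i)=\pi(j)-s_j(V-j-i)-M_{ji}\,s_i(V-j-i)$$
and $s_i(V-j-i)>0$, it follows that $M_{ji}\le0$.

Thus $I-M$ is nonnegative. Its spectral radius is less than one, because $s(\emptyset)>0$ and $Ms(\emptyset)=\pi>0$. Hence $c=(M^{\top})^{-1}\mathbf{1}$ is positive. Multiply both $y_w$ and $s_w$ by $c(w)$, and then multiply all coordinates by a common factor that makes $\pi$ a probability vector.

The new matrix $M$ has unit diagonal, nonpositive off-diagonal entries and positive column sums. It therefore equals $I-P^{\top}$ for a matrix $P$ of the required kind. As $(y(X),s(X))$ solves (4.2), the map $X\mapsto y(X)$ is a Markov map equivalent to $a$. □

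For example, let $n\ge3$ and fix $e\in V$. Put $P_{we}=1/2$ for $w\ne e$, with all other entries zero, and take $p(e)=3$ and $p(w)=1$ for $w\ne e$. The unique choice from $V$ is $\{e\}$, whereas the unique choice from $V-e$ is $V-e$. This violates size monotonicity in the sense of Alkan–Gale [1], which holds for choices generated by M$^\natural$-convex functions (see [4, 18]). So substitutability under the largest possible number of parameters does not by itself imply M$^\natural$-convexity.

We do not know whether a *linear* price system can have more than $n$ parameters when all its members satisfy (SC$^2$). On subsets of $\{0,1\}^V$, Theorem 1.2 (ii) bounds the number by $n(n+1)/2$.
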